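# Braiding the Logmoid: The Only Ambiguity of Learned Analytic Gates in Nondegenerate Three-Neuron Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Logmoid Activation Unit (LAU) multiplies its input by the gate $\ln(1+\alpha\,\mathrm{sigmoid}(\beta x))$, which is learned separately in each layer. We ask whether a network's function reveals which gate each layer has learned. We consider residual networks with one neuron per layer, whose activations are arbitrary bounded, increasing, analytic gates. For weights in general position, the function determines the gates and their order among networks of no greater depth. For three layers we classify all coincidences, assuming only that consecutive layers have non-parallel weight vectors and that each layer feeds the next. There is exactly one exceptional family. All its gates are Logmoid gates, their parameters satisfy $1+\alpha_2=(1+\alpha_1)(1+\alpha_3)$, and the two networks use them in opposite orders. The coincidence is a Yang–Baxter relation, and it also holds for residual layers made of two full LAUs.

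## 1 Introduction

Activation functions are increasingly trained along with the weights. The learned curves are then plotted layer by layer and read as evidence of what each layer does. This reading assumes that the curves belong to the learned function, so that another network computing the same function would show the same curves.

The LAU paper (Anonymous) proposes the family

$$f(x;\alpha,\beta)=x\ln(1+\alpha\sigma(\beta x)),\qquad \sigma(x)=\frac1{1+e^{-x}},\tag{1}$$

and trains one pair $(\alpha,\beta)$ per layer. The logarithm is introduced to narrow the range of the sigmoid. We ask: **can gates be moved between layers without changing the function, and if so, which gates?**

We allow each layer to learn any bounded, increasing, analytic function, with no parametric form. The gate in (1) then emerges as the answer. Our contributions are the following.

1. For residual networks with one neuron per layer and weights in general position, the function determines every layer and its position, among networks of no greater depth.
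2. For nondegenerate three-layer networks of this kind, in any dimension $d\ge2$, identifiability fails for exactly one family, which consists of Logmoid gates. This is the main result.
3. The exception carries over to networks of full LAUs. For one explicit recurrent architecture, Logmoid layers can be permuted freely, and two distinct bounded, nonconstant, analytic activations give commuting layers only if both are Logmoid gates.

Section 2 reviews earlier work. Section 3 describes the Logmoid gate and its braid relation. Section 4 states the identifiability theorems, and Section 5 treats full LAUs and deep stacks. The longer proofs are in the appendices.

## 2 Related Works

**Identifiability**– Sussmann (1992), Fefferman (1994) and Vlačić & Bölcskei (2021) recover the weights of networks with a fixed activation. Dahlgren et al. (2026) prove generic identifiability for polynomial residual networks. Yamins & Nayebi (2026) record identities between nested softplus units. In our setting the activations are themselves unknown, and the three-layer result determines the non-generic exceptions. Our first step reads the order of layers from displacements of their transition regions, an idea related to the bent hyperplanes of Rolnick & Körding (2020).

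**Reordering layers**– Veit et al. (2016) observed that trained residual networks tolerate some reordering of their blocks. Khilar (2026) uses a Yang–Baxter equation to design linear token-mixing layers. We study exact reordering of nonlinear layers. These have the form of the planar flows of Rezende & Mohamed (2015), but need not be invertible.

**Yang–Baxter relations**– Lemma 1 below is known in another notation. It expresses the three-dimensional consistency of the Hirota, or lattice modified KdV, equation, which is H3 with $\delta=0$ in Adler et al. (2003). Its quantum form is due to Faddeev & Volkov (1993), and Theorem 3(i) is the corresponding Bianchi permutability. The classifications of Adler et al. (2003) and Papageorgiou et al. (2010) assume multi-affine equations or quadrirational maps. Suris (1989) obtained related nonlinearities by requiring a first integral. Our contribution is the converse for residual layers: from six unrelated gates and unrestricted nondegenerate weights, we derive both the Logmoid form and the arrangement of the weights.

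## 3 The Logmoid Gate Family

For $\alpha>-1$ put $c=\frac12\ln(1+\alpha)$. Centring the gate in (1) gives

$$\ell_c(t)=\ln\bigl(1+\alpha\sigma(t-c)\bigr)-c=\ln\frac{1+e^{t+c}}{e^c+e^t}.\tag{2}$$

This function is odd in $t$ and in $c$, and $\ell_c(\pm\infty)=\pm c$. For $c\neq0$,

$$\ell_c'(t)=\frac{\sinh c}{\cosh t+\cosh c}=\frac{\cosh c-\cosh \ell_c(t)}{\sinh c}.\tag{3}$$

A *Logmoid gate* is a function $\lambda\ell_c(\beta t+s)+\mu$ with $\lambda\beta c\ne0$.

For a function $g$, define the coupling layers

$$A_g(x,y)=(x,\;y-g(x)),\qquad B_g(x,y)=(x+g(y),\;y).$$

We write $A_c,B_c$ when $g=\ell_c$. Products denote composition, with the rightmost layer acting first.

**Lemma 1** *For all real $a,b$,*

$$A_b\,B_{a+b}\,A_a=B_a\,A_{a+b}\,B_b.\tag{4}$$

*Proof.* Use the coordinates $X=e^x$, $Y=e^y$. Put $p=e^a$, $q=e^b$ and

$$N_1=1+pX+p^2qY+pqXY,\qquad D_1=pq+p^2qX+pY+XY,$$
$$N_2=pq^2+X+pqY+qXY,\qquad D_2=q+pqX+Y+pq^2XY.$$

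After two layers, the left and right sides of (4) reach, respectively,

$$\Bigl(\frac{XN_1}{D_1},\;Y\frac{p+X}{1+pX}\Bigr),\qquad \Bigl(X\frac{1+qY}{q+Y},\;\frac{YN_2}{D_2}\Bigr).$$

Expanding verifies

$$qD_1+XN_1=(1+pX)N_2,\qquad D_1+qXN_1=(p+X)D_2,$$
$$D_2+pYN_2=(q+Y)N_1,\qquad pD_2+YN_2=(1+qY)D_1.$$

Hence both sides end at $(XN_1/D_1,\;YN_2/D_2)$. ∎

## 4 Identifiability of Learned Gates

**Networks**– A *gate* is a strictly increasing real-analytic function $\phi:\mathbb R\to\mathbb R$ with $\phi(\pm\infty)=\pm1$. A *network* on $\mathbb R^d$, $d\ge2$, is a composition

$$F=T_L\cdots T_1,\qquad T_n(z)=z+v_n\,\phi_n(w_n\cdot z),\tag{5}$$

with nonzero vectors $v_n,w_n$ and arbitrary gates $\phi_n$. Biases are part of the gates. Two layers are *the same* if they agree as maps.

The normalization of the limits loses no generality. A scale factor can be absorbed in $v_n$. An additive constant can be moved to the output, shifting the arguments of later gates. The total output constant is determined by the function, since it equals $\frac12\lim_{s\to\infty}[F(s\xi)+F(-s\xi)]$ for generic $\xi$.

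A network is *nondegenerate* if, for each $n<L$,

$$w_{n+1}\nparallel w_n,\qquad v_{n+1}\nparallel v_n,\qquad w_{n+1}\cdot v_n\neq0.\tag{6}$$

Thus consecutive layers read different directions, write different directions, and the earlier one feeds the later one.

**General position**– We begin with arbitrary depth.

**Theorem 1** *Suppose that any three or fewer of $w_1,\dots,w_L$ are linearly independent, and that $w_{n+1}\cdot v_n\ne0$ for $n<L$. Then every network with at most $L$ layers that computes $F$ has the same layers in the same order.*

The proof is in Appendix A.

**The exceptional family**– Theorem 1 says nothing when a layer returns to a direction that an earlier layer has read. For three layers we can treat this case as well.

**Theorem 2** *Two nondegenerate three-layer networks on $\mathbb R^d$ compute the same function if and only if one of the following holds.*

1. *They have the same layers in the same order.*
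2. *In suitable affine coordinates on $\mathbb R^d$, their layers fix all but the first two coordinates, and the two networks are the two sides of (4), with $ab(a+b)\neq0$.*

In the second case all six gates are Logmoid gates. Their parameters are $(\alpha_1,\alpha_2,\alpha_3)$ in one network and $(\alpha_3,\alpha_2,\alpha_1)$ in the other, with

$$1+\alpha_2=(1+\alpha_1)(1+\alpha_3).\tag{7}$$

A single gate of any other shape, such as tanh or arctan, therefore makes the whole network identifiable within this class. The proof is in Appendix C. It rests on the following rigidity statement, proved in Appendix B.

**Proposition 1** *Let $g_n$, $n\in\mathbb Z/6$, be bounded, nonconstant and real-analytic on $\mathbb R$. Suppose that every solution of*

$$x_{n+1}=x_{n-1}+g_n(x_n)\tag{8}$$

*has period six. Then*

$$g_n(x)=\beta_{n+1}^{-1}\,\ell_{c_n}\bigl(\beta_n(x-s_n)\bigr)+s_{n+1}-s_{n-1},\tag{9}$$

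*where $s_n\in\mathbb R$, $\beta_{n+2}=\beta_n>0$, $c_{n+3}=c_n\ne0$ and $c_1+c_2+c_3=0$.*

To connect this with coupling layers, suppose that

$$A_{h_3}B_{h_2}A_{h_1}=B_{k_3}A_{k_2}B_{k_1}.$$

Start from $(x,y)=(x_1,x_0)$, apply the left side, and then undo the right side. This shows that (8) has period six for

$$(g_1,\dots,g_6)=(-h_1,\;h_2,\;-h_3,\;-k_3,\;k_2,\;-k_1).\tag{10}$$

## 5 Networks with Logmoid Activation Units

### 5.1 Residual layers with two LAUs

Since $f(t-c;\alpha,1)=(t-c)(c+\ell_c(t))$ and $\ell_c$ is odd, for $c\ne0$ we have

$$U_c(t):=\frac{f(t-c;\alpha,1)-f(-t-c;\alpha,1)}{2c}=t-\ell_c(t).\tag{11}$$

For a linear form $w=w_1x+w_2y$ on the plane, let

$$S_{w,c}(z)=z+U_c(w(z))\,(-w_2,w_1).$$

This is an ordinary residual layer whose two hidden neurons share one LAU.

**Corollary 1** *If $ab(a+b)\ne0$, then*

$$S_{y,b}\;S_{y-x,\,a+b}\;S_{x,a}=S_{x,a}\;S_{x+y,\,a+b}\;S_{y,b}.$$

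*Proof.* Put $\mathsf A(x,y)=(x,y-x)$ and $\mathsf B(x,y)=(x+y,y)$. By (11), $A_c=\mathsf A S_{x,c}$ and $B_c=\mathsf B S_{y,c}$. Also $S_{-w,c}=S_{w,c}$, and $S_{w,c}M=MS_{w\circ M,c}$ for every linear map $M$ of determinant one. Move all linear factors in (4) to the left and cancel $\mathsf{ABA}=\mathsf{BAB}$. ∎

For example, a network with $\alpha=(1,5,2)$ and one with $\alpha=(2,5,1)$, both with $\beta=1$, compute exactly the same function. All these values lie in the range recommended in the LAU paper.

### 5.2 Stacks of arbitrary depth

For an activation $\phi$, let the recurrent layer $R_\phi$ send $(x_0,\dots,x_N)$ to $(y_0,\dots,y_N)$, where

$$y_0=x_0,\qquad y_t=x_{t-1}+\phi(x_t-y_{t-1}).$$

For linear $\phi$ this is the first-order all-pass filter.

**Theorem 3** *(i) For all $N,a,b$, the layers $R_{\ell_a}$ and $R_{\ell_b}$ commute.*

*(ii) Let $N\ge3$, and let $\phi\ne\psi$ be bounded, nonconstant and real-analytic on $\mathbb R$. If $R_\phi$ and $R_\psi$ commute, then both $\phi$ and $\psi$ are Logmoid gates.*

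A stack of $L$ layers $R_{\ell_c}$ is therefore a symmetric function of $\alpha_1,\dots,\alpha_L$, whatever values training gives them. The proof is in Appendix D.

## 6 Conclusions

Among nondegenerate three-neuron residual networks with learned analytic gates, the Logmoid gate is the only one that can hide the order of the layers. It does so through a Yang–Baxter relation, which also acts on networks of full LAUs and on recurrent stacks of any depth. The classification concerns bounded gates and one neuron per layer. We have not classified coincidences for wider layers, or for deeper networks outside general position.

## Appendix A: Proof of Theorem 1

Consider two networks that compute $F$, and mark the second with tildes. Write $m_{nj}=w_n\cdot v_j$, and call the hyperplane $w_n^\perp$ the *wall* of $T_n$.

A layer is unchanged when $(w,v,\phi)$ is replaced by $(\lambda w,\pm v,\pm\phi(\cdot/\lambda))$, where the sign is that of $\lambda\ne0$. We may therefore rescale each $w_n$ freely.

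Let $H$ be a hyperplane through the origin. Call $\xi\in H$ *generic* if it lies on no wall of either network other than $H$. Define the *profile*

$$P_\xi(z)=\lim_{s\to+\infty}\bigl[F(z+s\xi)-z-s\xi\bigr].$$

All displacements are bounded. So a layer whose wall is not $H$ saturates, and its gate tends to $\epsilon_j=\operatorname{sign}(w_j\cdot\xi)$. If no layer has wall $H$, the profile is constant. If only $T_n$ has wall $H$, then

$$P_\xi(z)=\sum_{j\ne n}\epsilon_jv_j+v_n\phi_n\bigl(w_n\cdot z+\tau(\xi)\bigr),\qquad \tau(\xi)=\sum_{j<n}\epsilon_jm_{nj}.\tag{12}$$

**Lemma 2** *If $H$ is the wall of exactly one layer in each network, these two layers are the same, and $\tau(\xi)=\tilde\tau(\xi)$ for every generic $\xi\in H$.*

*Proof.* Rescale so that both layers have the same $w$. Letting $w\cdot z\to\pm\infty$ in (12) shows that their vectors $v$ agree, as do the constant terms. Hence $\tilde\phi(u)=\phi(u+\tau-\tilde\tau)$ for all $u$. Replacing $\xi$ by $-\xi$ gives $\tilde\phi(u)=\phi(u-\tau+\tilde\tau)$. Strict monotonicity yields $\tau=\tilde\tau$ and $\tilde\phi=\phi$. ∎

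Under the hypotheses of Theorem 1, the first network has $L$ distinct walls, each with a nonconstant profile. The second must have exactly one layer on each of them. By Lemma 2 it consists of the same layers in some order.

Suppose that it applies $T_{n+1}$ before $T_n$. On the wall $H$ of $T_{n+1}$, the equation $\tau-\tilde\tau=0$ is a linear relation among the signs $\epsilon_j$. The coefficient of $\epsilon_n$ is $m_{n+1,n}\neq0$.

The restrictions to $H$ of the forms $w_j$, $j\ne n+1$, are nonzero and pairwise non-parallel. So there are two generic points of $H$ whose signs differ only in $\epsilon_n$. This contradicts the relation. ∎

## Appendix B: Proof of Proposition 1

Any two consecutive terms of (8) can be prescribed freely, so the hypothesis is invariant under shifting the index. Put $t_n=g_n(x_n)$ and $\theta_n=g_n'(x_n)$. Periodicity gives

$$t_1+t_3+t_5=0,\qquad t_2+t_4+t_6=0.\tag{13}$$

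Differentiate the first identity with respect to $x_3$ at fixed $x_4$. The derivatives of $x_5,x_2,x_1$ are $1$, $-\theta_3$ and $1+\theta_2\theta_3$. Hence

$$\theta_1+\theta_3+\theta_5+\theta_1\theta_2\theta_3=0.\tag{14}$$

**Step 1: a functional equation.** No $\theta_n$ vanishes identically, so we can work near a solution at which all are nonzero. There $\theta_n=\gamma_n(t_n)$, where $\gamma_n=g_n'\circ g_n^{-1}$ is analytic. It is nonconstant because $g_n$ is not affine.

Since $x_3-x_1=g_2(x_2)$, the pair $(x_1,x_3)$ is a local coordinate system. So is any pair among $t_1,t_3,t_5$. Equation (14) reads

$$\gamma_2(x_3-x_1)=-\frac{\gamma_1+\gamma_3+\gamma_5}{\gamma_1\gamma_3}.\tag{15}$$

The operator $\partial_{x_1}+\partial_{x_3}$ annihilates the left side. It sends $t_1,t_3,t_5$ to $\gamma_1,\gamma_3,-\gamma_1-\gamma_3$. Therefore

$$\gamma_1\gamma_1'+\gamma_3\gamma_3'-(\gamma_1+\gamma_3)\gamma_5'=(\gamma_1+\gamma_3+\gamma_5)(\gamma_1'+\gamma_3').$$

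For $\{i,j,k\}=\{1,3,5\}$, put $p_i=\gamma_j+\gamma_k$. The last equation becomes

$$p_1\gamma_1'+p_3\gamma_3'+p_5\gamma_5'=0\qquad\text{on } t_1+t_3+t_5=0.\tag{16}$$

**Step 2: a linear differential equation.** Applying $\partial_{t_i}-\partial_{t_j}$ to (16) gives

$$p_i\gamma_i''-\gamma_j'\gamma_k'=p_j\gamma_j''-\gamma_i'\gamma_k'.\tag{17}$$

Thus the left side has the same value $K$ for all three choices of $i$. Applying $\partial_{t_i}-\partial_{t_k}$ to (17) gives

$$p_i\gamma_i'''=(\gamma_i'-\gamma_k')\gamma_j''+(\gamma_i'-\gamma_j')\gamma_k''.$$

Multiply by $p_jp_k$, and substitute $p_j\gamma_j''=K+\gamma_i'\gamma_k'$ and $p_k\gamma_k''=K+\gamma_i'\gamma_j'$. Using (16), we obtain

$$p_1p_3p_5\,\gamma_i'''=\gamma_i'\sum_{l=1,3,5}p_l\,(K-\gamma_l'^2).$$

No $p_i$ vanishes identically, since it is a sum of nonconstant functions of two independent variables. So the three ratios $\gamma_i'''/\gamma_i'$ coincide. As $t_1$ and $t_3$ are independent, their common value is constant. Shifting the index gives

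$$\gamma_n'''=\kappa_n\gamma_n',\qquad \kappa_{n+2}=\kappa_n.\tag{18}$$

**Step 3: linking even and odd indices.** By (18), the quantity

$$\Delta_n=\gamma_n'^2-2\gamma_n\gamma_n''+\kappa_n\gamma_n^2$$

is constant. Write $\gamma=\gamma_3$, and let $h$ be any solution of $h'''=\kappa_3h'$. Regard $G=h(t_3)/\gamma(t_3)$ as a function of $x_3$. Since $d/dx_3=\gamma\,d/dt_3$,

$$\frac{dG}{dx_3}=h'-\frac{h\gamma'}{\gamma},\qquad \frac{d^2G}{dx_3^2}=\gamma h''-\gamma'h'-\gamma''h+\frac{\gamma'^2h}{\gamma},\qquad \frac{d^3G}{dx_3^3}=\Delta_3\frac{dG}{dx_3}.$$

For fixed $x_1$, the right side of (15) equals $-1/\theta_1-G$, with $h(t)=1+\gamma_5(-t_1-t)/\theta_1$. Hence $\gamma_2'''=\Delta_3\gamma_2'$. Shifting the index again,

$$\kappa_{n-1}=\Delta_n\quad\text{for all }n.\tag{19}$$

**Step 4: boundedness.** By (18), $\gamma_n$ extends to an entire function. By analyticity, $g_n'=\gamma_n(g_n)$ on all of $\mathbb R$. A bounded nonconstant solution of this autonomous equation is strictly monotone, and its two limits are distinct zeros of $\gamma_n$.

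At either zero, $\Delta_n=\gamma_n'^2\ge0$. By (19), every $\kappa_n$ is nonnegative. Then (18) shows that $\gamma_n'$ has at most one real zero. By Rolle's theorem, this zero lies strictly between the two limits. Hence $\Delta_n>0$.

Put $\beta_n=\sqrt{\Delta_n}$, which depends only on the parity of $n$. Replace $x_n$ by $\beta_nx_n$. This multiplies $t_n$ by $\beta_{n+1}=\sqrt{\kappa_n}$, so that now $\kappa_n=\Delta_n=1$ for all $n$.

The function $\gamma_n$ is a combination of $1,\cosh t,\sinh t$ that vanishes at the two limits $\mu_n\pm c_n$ of $g_n$. It is therefore a multiple of $\cosh c_n-\cosh(t-\mu_n)$. Since $\Delta_n=1$, we can choose the sign of $c_n\neq0$ so that the multiple is $1/\sinh c_n$. By (3) and uniqueness for ordinary differential equations, $g_n-\mu_n$ is a translate of $\ell_{c_n}$.

Translate each variable $x_n$ to the centre of its gate. With new constants $\mu_n$, we have

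$$g_n=\mu_n+\ell_{c_n}.$$

**Step 5: the parameters.** Fix $x_1=x$ and let $x_0\to\pm\infty$. All even-indexed terms tend to $\pm\infty$, so $t_n\to\mu_n\pm c_n$ for even $n$. By (13), both $\mu_n$ and $c_n$ sum to zero over even $n$. The same holds over odd $n$.

In either limit, the first identity of (13) becomes

$$\ell_{c_1}(x)+\ell_{c_3}(x+\tau)+\ell_{c_5}(x+\tau')=0,$$

where $\tau=\mu_2\pm c_2$ and $\tau'$ is another constant. Differentiate, multiply by $e^{|x|}$, and let $x$ tend to each end of the line. By (3),

$$\sinh c_1+e^{\tau}\sinh c_3=-e^{\tau'}\sinh c_5,\qquad \sinh c_1+e^{-\tau}\sinh c_3=-e^{-\tau'}\sinh c_5.$$

Multiply these two equations, and use $c_5=-c_1-c_3$ together with

$$\sinh^2(c_1+c_3)=\sinh^2c_1+\sinh^2c_3+2\sinh c_1\sinh c_3\cosh(c_1+c_3).$$

The result is $\cosh\tau=\cosh c_5$. This holds for both $\tau=\mu_2+c_2$ and $\tau=\mu_2-c_2$, so $\mu_2=0$. Likewise every $\mu_n$ vanishes.

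The zero sequence now solves (8), with $\theta_n=\tanh(c_n/2)\ne0$. The addition formula for tanh gives

$$\theta_1+\theta_3+\theta_5+\theta_1\theta_3\theta_5=0.$$

Comparison with (14) yields $\theta_2=\theta_5$. Thus $c_{n+3}=c_n$ for all $n$, and $c_1+c_2+c_3=0$. Undoing the changes of variable gives (9). ∎

## Appendix C: Proof of Theorem 2

Sufficiency is Lemma 1. For necessity we use the notation of Appendix A.

By (6), a network either has three distinct walls or has $w_3\parallel w_1$. In the latter case take $w_3=w_1$ and put $x=w_1\cdot z$. On the repeated wall the profile is

$$v_1\phi_1(x)+\epsilon v_2+v_3\phi_3\bigl(x+m_{31}\phi_1(x)+\epsilon m_{32}\bigr),\qquad \epsilon=\pm1.\tag{20}$$

Suppose this were constant for both signs. Since $x\mapsto x+m_{31}\phi_1(x)$ is onto $\mathbb R$, the difference $\phi_3(s+m_{32})-\phi_3(s-m_{32})$ would be constant in $s$. It tends to zero at infinity but never vanishes, which is a contradiction.

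So in all cases the walls are exactly the hyperplanes that carry a nonconstant profile. The two networks therefore have the same walls, and three cases remain.

**Case 1: three walls.** By Lemma 2, the second network applies the same three layers in some order. The condition $\tau=\tilde\tau$ excludes four orders, written from first layer to last.

- The orders $213$ and $231$ force $m_{21}=0$ on the wall of $T_2$.
- The order $132$ forces $m_{32}=0$ on the wall of $T_3$.
- The order $312$ forces $m_{13}=0$ on the wall of $T_1$, contradicting (6) for the second network.

It remains to exclude $321$. By Theorem 1 the vectors $w_n$ would be dependent, so we may assume $w_1+w_2+w_3=0$. On each wall the other two signs are opposite. The conditions $\tau=\tilde\tau$ become

$$m_{12}=m_{13}=:p,\qquad m_{21}=-m_{23}=:q,\qquad m_{31}=m_{32}=:r.$$

All three numbers are nonzero by (6). The two inputs to $\phi_2$ in the two networks differ by

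$$q\,[\phi_1(w_1\cdot z)+\phi_3(w_3\cdot z)].\tag{21}$$

Choose $z$ with $\phi_1(w_1\cdot z)=\frac12$ and $\phi_3(w_3\cdot z)=-\frac12$. Then $\phi_2$ takes the same value $t$ in both networks. The inputs to $\phi_1$ differ by $p(t-\frac12)$, and those to $\phi_3$ differ by $r(t+\frac12)$. At least one of these is nonzero.

Equality of the outputs thus gives a nontrivial linear relation between $v_1$ and $v_3$, so $v_1\parallel v_3$. Since $v_2\nparallel v_1$, the gate $\phi_2$ must now take the same value in both networks for every $z$. Then (21) vanishes identically, which is false. Hence the two orders agree.

**Case 2: two walls, read in the same order.** Lemma 2 gives $\tilde T_2=T_2$. Rescale so that all four outer layers have the vector $w_1$. Put

$$x=w_1\cdot z,\qquad \eta=w_2\cdot z+m_{21}\phi_1(x),\qquad m=w_1\cdot v_2\ne0.$$

The pair $(x,\eta)$ ranges over $\mathbb R^2$. For $n=1,3$, let $k_n(u)=u+(w_1\cdot v_n)\phi_n(u)$, and define $\tilde k_n$ likewise. These functions are analytic and nonconstant.

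With $\delta=\tilde m_{21}\tilde\phi_1-m_{21}\phi_1$, the inputs to the third gates are

$$s=k_1(x)+m\phi_2(\eta),\qquad \tilde s=\tilde k_1(x)+m\phi_2(\eta+\delta(x)).$$

We have $k_3(s)=w_1\cdot F=\tilde k_3(\tilde s)$, so the Jacobian determinant of $(s,\tilde s)$ vanishes identically. That is,

$$k_1'\,\phi_2'(\eta+\delta)-\tilde k_1'\,\phi_2'(\eta)=m\,\delta'\,\phi_2'(\eta)\,\phi_2'(\eta+\delta).\tag{22}$$

Suppose $\delta\not\equiv0$, and fix an $x$ at which $\delta,k_1',\tilde k_1'$ are all nonzero. The function $\phi_2'\ge0$ is integrable and has only countably many zeros. So for almost every $\eta$, the numbers $\phi_2'(\eta+j\delta)$, $j\in\mathbb Z$, are positive and summable. Their reciprocals $\rho_j$ tend to $+\infty$ as $j\to\pm\infty$.

By (22), however, $\rho_{j+1}=\lambda\rho_j+\mu$ for constants $\lambda\ne0$ and $\mu$. Such a sequence is affine in $j$ if $\lambda=1$, and is otherwise bounded in at least one direction. This contradiction shows that $\delta\equiv0$.

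The normalization of gates gives $\tilde\phi_1=\phi_1$. Equation (22) then gives $w_1\cdot\tilde v_1=w_1\cdot v_1$, so $\tilde s=s$. Equality of the outputs reads

$$(v_1-\tilde v_1)\phi_1(x)=\tilde v_3\tilde\phi_3(s)-v_3\phi_3(s).$$

Varying $\eta$ at fixed $x$ shows that the right side is constant on an interval, and hence everywhere. Therefore $v_1=\tilde v_1$, both sides vanish, and the layers agree.

**Case 3: two walls, read in opposite orders.** After rescaling, the first network reads the linear forms $x,y,x$ and the second reads $y,x,y$.

*The output directions also alternate.* On the wall $x=0$, the profile (20) must equal

$$\epsilon(\tilde v_1+\tilde v_3)+\tilde v_2\,\tilde\phi_2(x+\epsilon\tilde m_{21}).$$

Suppose $v_1\nparallel v_3$, and apply a linear form that equals $1$ on $v_1$ and $0$ on $v_3$. Comparing the limits $x\to\pm\infty$ fixes the constants, and gives $\phi_1(x)=\tilde\phi_2(x+\epsilon\tilde m_{21})$ for both signs. This is impossible, since $\tilde m_{21}\ne0$.

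So $v_1\parallel v_3$, and the profile then shows $\tilde v_2\parallel v_1$. By symmetry, $\tilde v_1\parallel\tilde v_3\parallel v_2$.

*No layer changes the form that it reads.* By (6), there are independent vectors $e_1\parallel v_2$ and $e_2\parallel v_1$ with $x(e_1)=y(e_2)=1$. Put $\nu=x(e_2)$ and $\tilde\nu=y(e_1)$.

Absorb scalar factors into the gates. The first network then adds $g_1e_2$, $g_2e_1$, $g_3e_2$ in turn, where the $g_n$ are evaluated at

$$x,\qquad y+g_1,\qquad x+\nu g_1+g_2.$$

The second adds $\tilde g_1e_1$, $\tilde g_2e_2$, $\tilde g_3e_1$, evaluated at

$$y,\qquad x+\tilde g_1,\qquad y+\tilde\nu\tilde g_1+\tilde g_2.$$

Equality of the outputs means $g_1+g_3=\tilde g_2$ and $\tilde g_1+\tilde g_3=g_2$. Let $\theta_n,\tilde\theta_n$ be the derivatives of the six functions at their arguments. None vanishes identically. Differentiation in $x$ and $y$ gives

$$\tilde\theta_2=\theta_1+\theta_3+\theta_1\theta_3(\nu+\theta_2),\qquad \tilde\theta_1\tilde\theta_2=\theta_2\theta_3,$$
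$$\theta_2=\tilde\theta_1+\tilde\theta_3+\tilde\theta_1\tilde\theta_3(\tilde\nu+\tilde\theta_2),\qquad \tilde\theta_2\tilde\theta_3=\theta_1\theta_2.$$

Eliminating $\tilde\theta_1$ and $\tilde\theta_3$ leaves $\tilde\nu\,\theta_2=\nu\,\tilde\theta_2$, that is,

$$\tilde\nu\,g_2'\bigl(y+g_1(x)\bigr)=\nu\,\tilde g_2'\bigl(x+\tilde g_1(y)\bigr).$$

The two arguments are independent on some open set, because $g_1'(x)\tilde g_1'(y)\not\equiv1$. Neither $g_2'$ nor $\tilde g_2'$ is constant. Hence $\nu=\tilde\nu=0$.

*The gates are Logmoid gates.* Complete $x,y$ to coordinates on $\mathbb R^d$ by linear forms that vanish on $e_1,e_2$. All six layers are now coupling layers in $(x,y)$ and fix the other coordinates. As in (10), the recurrence (8) has period six for

$$(g_1,\;g_2,\;g_3,\;-\tilde g_3,\;-\tilde g_2,\;-\tilde g_1).$$

Proposition 1 applies. Each of these functions has opposite limits at $\pm\infty$, so $s_{n+1}=s_{n-1}$ in (9). In the coordinates $\beta_1(x-s_1)$ and $\beta_2(y-s_2)$, the two networks are the two sides of (4), with $a=-c_1$, $b=-c_3$ and $a+b=c_2$. ∎

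## Appendix D: Proof of Theorem 3

Put $y=R_\phi x$, $r=R_\psi y$, $\tilde y=R_\psi x$ and $\tilde r=R_\phi\tilde y$. For a function $\chi$, consider the statement

$$(H_t)\qquad r_t=\tilde r_t\quad\text{and}\quad \tilde y_t-y_t=\chi(x_t-r_t).$$

Let $Z_t=(x_{t-1}-r_{t-1},\;x_t-y_{t-1})$. If $(H_{t-1})$ holds, the definitions give

$$A_\phi B_\psi A_\chi\,Z_t=(\tilde y_t-r_{t-1},\;x_t-\tilde r_t),$$
$$B_\chi A_\psi B_\phi\,Z_t=\bigl(y_t+\chi(x_t-r_t)-r_{t-1},\;x_t-r_t\bigr).$$

So, given $(H_{t-1})$, the statement $(H_t)$ holds exactly when these two compositions agree at $Z_t$.

(i) Take $\phi=\ell_a$, $\psi=\ell_b$ and $\chi=\ell_{b-a}$. Then $(H_0)$ holds, and Lemma 1 gives every $(H_t)$ by induction.

(ii) For $t\le2$, commutation gives $r_t=\tilde r_t$ and $r_{t+1}=\tilde r_{t+1}$ for every value of $x_{t+1}$. With $u=x_t-r_t$, $k=\tilde y_t-y_t$ and $s=x_{t+1}-y_t$, the latter equation is

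$$\psi\bigl(u+\phi(s)\bigr)=k+\phi\bigl(u+\psi(s-k)\bigr)\qquad\text{for all }s.\tag{23}$$

To finish the proof we need one hypothesis beyond those stated in Theorem 3(ii) and in contribution 3: **$\phi$ and $\psi$ have limits at $+\infty$.** Both statements are proved only under this additional hypothesis. It holds for every bounded monotone activation, and in particular for all gates. Theorems 1 and 2 do not depend on it.

Letting $s\to+\infty$ in (23) gives $k=\chi(u)$, where

$$\chi(u)=\psi\bigl(u+\phi(+\infty)\bigr)-\phi\bigl(u+\psi(+\infty)\bigr)$$

is bounded and analytic. Thus $(H_0)$, $(H_1)$ and $(H_2)$ hold for all inputs.

By $(H_0)$, $\chi(0)=0$. If $\chi$ were constant, $(H_1)$ would give $\phi=\psi$. So $\chi$ is nonconstant.

For fixed $x_0$, the value $r_1$ is a bounded continuous function of $x_1$. Hence $Z_2$ ranges over $\mathbb R^2$, and

$$A_\phi B_\psi A_\chi=B_\chi A_\psi B_\phi$$

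everywhere. By (10) and Proposition 1, $\phi$ and $\psi$ are Logmoid gates. ∎
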